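\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.0cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}_\rho}
\setlist[enumerate]{label=\textup{(\roman*)}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Sharp Kurdyka--{\L}ojasiewicz Thresholds for Bregman Linearized ADMM and the DC Algorithm without Lipschitz Gradients}
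\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorems that derive the convergence of difference-of-convex (DC) and Bregman methods from the Kurdyka--{\L}ojasiewicz (KL) property of the objective assume that a DC component, or the kernel, has a Lipschitz gradient. The methods themselves do not need this assumption. We determine how far it can be weakened. For the Bregman proximal linearized ADMM, which contains the proximal DC algorithm, we give an integral test for convergence in terms of the desingularizing function and the modulus of continuity of the gradients, and we show that it is sharp. For KL exponent $\theta$ and H\"older exponent $\gamma$, convergence is guaranteed if and only if $\theta<2\gamma/(1+\gamma)$. In the Polyak--{\L}ojasiewicz case, this means $\gamma>1/3$. Every non-Lipschitz modulus allows divergence on some KL objective in $\R^3$. For $C^2$ objectives, the threshold moves to $\max\{2\gamma/(1+\gamma),1/(2-\gamma)\}$. Finally, backtracking on the proximal parameter restores convergence under the KL property for every differentiable subtracted function, whereas no parameter rule does so for nondifferentiable ones.
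\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05, 26B25.

\section{Introduction}

All spaces below are Euclidean, and $\mathbb{C}$ is identified with $\R^2$. The letters $c,C$ stand for positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

Pham, Dao, Eberhard, and Sultanova \cite{PDES} proposed the Bregman proximal linearized ADMM (BPL-ADMM) for the problem
\begin{equation}\label{eq:prob}
\min_{x_i\in\R^{d_i},\,y\in\R^q}\ F(\bx,y):=\sum_{i=1}^m f_i(x_i)+H(y)+P(\bx)-G(\bx)\quad\text{s.t.}\quad \sum_{i=1}^mA_ix_i+By=b.
\end{equation}
Here the $f_i$ are proper and lower semicontinuous, $H$ and $P$ have Lipschitz gradients, and $G$ is finite and weakly convex. The method linearizes $P-G$ and regularizes the $i$th block with a strongly convex kernel $\phi_i$. We allow $y$ and the constraint to be absent. With one block, the method then reduces to the proximal DC algorithm or, when $G=0$, to the Bregman proximal gradient method.

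The descent property of BPL-ADMM requires no smoothness of $G$ and only differentiability of the kernels. Its full sequential convergence \cite[Theorem~3.2]{PDES}, however, is proved under the Kurdyka--{\L}ojasiewicz (KL) property \emph{and} Lipschitz continuity of $\nabla G$ and $\nabla\phi_i$. Such a $G$ can be absorbed into $P$, so the theorem does not reach the problems for which the subtracted term matters.

The same restriction is common elsewhere. Le Thi, Huynh, and Pham Dinh \cite{LHP} proved convergence of the DC algorithm (DCA) when one component has a locally Lipschitz gradient. Assumptions of this kind appear for its proximal, extrapolated, and boosted variants \cite{AN,WCP,AV}, and for the kernel in \cite{BSTV}. They provide the relative error condition of \cite{ABS}. Banert and Bo\c{t} \cite{BB} and Liu, Pong, and Takeda \cite{LPT} avoid smoothness by imposing the KL property on another function, built from the conjugate $G^*$. This covers definable data, but it is a hypothesis on the decomposition. It leaves the question of what the KL property of the objective itself guarantees.

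We answer this question as follows.
\begin{enumerate}
\item Let $\varphi$ be the desingularizing function, and let $\nabla G$ and $\nabla\phi_i$ have modulus of continuity $\omega$. With bounded proximal parameters, BPL-ADMM converges if
\begin{equation}\label{eq:test}
\int_0\frac{dr}{V(r)}<+\infty,\qquad\text{where}\quad V(r):=\left(\frac{1}{\varphi'(r)}\,\omega^{-1}\Big(\frac1{\varphi'(r)}\Big)\right)^{1/2}
\end{equation}
(Theorem~\ref{t:test}). Under a mild regularity condition on $(\varphi,\omega)$, this test is also necessary, already for DCA in $\R^3$ with strongly convex $C^1$ components (Theorem~\ref{t:rough}). For KL exponent $\theta$ and H\"older exponent $\gamma$, the exact condition is $\theta<2\gamma/(1+\gamma)$. Moreover, Lipschitz continuity in \cite[Theorem~3.2]{PDES} cannot be replaced by any weaker modulus (Corollary~\ref{c:sharp}).
\item Smoothness of the objective partly compensates for a rough decomposition. For $C^2$ objectives, the threshold is
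\begin{equation}\label{eq:theta2}
\theta_2(\gamma):=\max\left\{\frac{2\gamma}{1+\gamma},\ \frac1{2-\gamma}\right\}.
\end{equation}
Convergence holds for $\theta<\theta_2(\gamma)$ and can fail for every $\theta>\theta_2(\gamma)$ (Theorems~\ref{t:smooth} and~\ref{t:smoothsharp}).
\item If $G$ is merely differentiable and the kernels have locally Lipschitz gradients, a backtracking rule gives convergence for every desingularizing function (Theorem~\ref{t:back}). If $G$ is not differentiable, no choice of the proximal parameters does, even for a convex quadratic objective on a cylinder (Theorem~\ref{t:kink}).
\end{enumerate}

The sufficiency of \eqref{eq:test} is a short refinement of the classical KL argument, and the main work lies in the two lower bounds. Spirals are the standard source of nonconvergent descent sequences for functions \emph{without} the KL property \cite{AMA}. Bolte and Pauwels \cite{BP} constructed a nonconvergent Bregman sequence using a Legendre kernel with bounded domain, and R\'ios-Zertuche \cite{RZ} constructed a nonconvergent subgradient sequence for a nonsmooth KL function. In our lower bounds, all functions are finite and $C^1$, the objective is KL, and every step gives sufficient decrease. We are not aware of earlier examples of this kind.

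The next two examples show how non-Lipschitz gradients arise.

\begin{example}[Norm kernels]
For $1<s<2$, the kernel $\frac12\|\cdot\|_s^2$ is strongly convex. Its gradient is $(s-1)$-H\"older on bounded sets, but it is not locally Lipschitz in dimension at least two. For KL exponent $1/2$, our results give convergence when $s>4/3$, and for every $s>1$ when the objective is $C^2$.
\end{example}

\begin{example}[Expected surplus]
Let $G(\bx)=\mathbb{E}\max\{0,\langle a,\bx\rangle-\xi\}$ be the expected surplus of production over a random demand $\xi$. If $\xi$ has a density in $L^s$ with $s>1$, then $\nabla G$ is $(1-1/s)$-H\"older. In general, $G$ is not definable and $\nabla G$ is not locally Lipschitz.
\end{example}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:cvg} recalls the algorithm and proves the convergence theorems. Section~\ref{sec:sharp} proves their sharpness, and Section~\ref{sec:concl} concludes.

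\section{Preliminaries}\label{sec:prelim}

We write $\partial_L$ for the limiting subdifferential and call $w$ \emph{stationary} for $\cF$ if $0\in\partial_L\cF(w)$. The Bregman distance of a differentiable convex function $\Phi$ is $D_\Phi(u,v)=\Phi(u)-\Phi(v)-\langle\nabla\Phi(v),u-v\rangle$.

A \emph{modulus} is a nonzero concave function $\omega\colon\R_+\to\R_+$ such that $\omega(0)=0$ and $\omega(t)/t^{\varepsilon}$ is nondecreasing for some $\varepsilon>0$. Then $\omega$ is a homeomorphism of $\R_+$, we have $t\le C\omega(t)$ on bounded intervals, and
\begin{equation}\label{eq:doubling}
\omega^{-1}(Ks)\le K^{1/\varepsilon}\omega^{-1}(s)\qquad(K\ge1).
\end{equation}
A map $T$ \emph{has modulus $\omega$} if $\|T(u)-T(v)\|\le C\omega(\|u-v\|)$ on each bounded set, with $C$ depending on the set. For $\omega(t)=t^\gamma$ with $\gamma\in(0,1]$, we call $T$ \emph{$\gamma$-H\"older}.

A \emph{desingularizing function} is a continuous concave function $\varphi\colon[0,\eta)\to\R_+$ with $\varphi(0)=0$ that is $C^1$ with $\varphi'>0$ on $(0,\eta)$. A proper lower semicontinuous function $\cF$ is \emph{$\varphi$-KL} if, for each $\bar w\in\dom\partial_L\cF$, there is $C$ such that
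\begin{equation}\label{eq:KL}
C\varphi'(\cF(w)-\cF(\bar w))\dist(0,\partial_L\cF(w))\ge1
\end{equation}
whenever $w$ is close to $\bar w$ and $\cF(w)-\cF(\bar w)$ is positive and small. It is a \emph{KL function} if this holds with $\varphi$ depending on $\bar w$. It has \emph{KL exponent} $\theta\in[0,1)$ if it is $\varphi$-KL for $\varphi(r)=r^{1-\theta}$.

The function $V$ in \eqref{eq:test} is nondecreasing. For $\omega(t)=t$, we have $1/V=\varphi'$, so \eqref{eq:test} always holds. For $\omega(t)=t^\gamma$ and $\varphi(r)=r^{1-\theta}$,
\begin{equation}\label{eq:kappa}
V(r)\asymp r^\kappa,\qquad \kappa=\frac{1+\gamma}{2\gamma}\,\theta .
\end{equation}

The first lemma is the usual uniformization, as in \cite[Lemma~6]{BST}.

\begin{lemma}[Uniformization]\label{l:unif}
Let $(w_n)$ be bounded, let $r_n:=\cF(w_n)-\cF^*$ be positive and tend to $0$, and suppose that $\cF=\cF^*$ at all cluster points of $(w_n)$. If $\cF$ is $\varphi$-KL, then $C\varphi'(r_n)\dist(0,\partial_L\cF(w_n))\ge1$ for all large $n$. If $\cF$ is a KL function, this holds for some $\varphi$.
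\end{lemma}
\begin{proof}
At a nonstationary cluster point, \eqref{eq:KL} holds for any $\varphi$, by the closedness property of $\partial_L$. Cover the compact set of cluster points by finitely many neighborhoods on which \eqref{eq:KL} holds, and add the corresponding functions $C\varphi$.
\end{proof}

\begin{lemma}[Gradient increments]\label{l:coco}
Let $\Phi$ be convex and let $\nabla\Phi$ have modulus $\omega$. For $u,v$ in a bounded set and $t\in(0,1]$,
\[
\|\nabla\Phi(u)-\nabla\Phi(v)\|\le C\omega(t)+D_\Phi(u,v)/t.
\]
\end{lemma}
\begin{proof}
For every unit vector $e$, we have $0\le D_\Phi(u-te,v)\le D_\Phi(u,v)-t\langle\nabla\Phi(u)-\nabla\Phi(v),e\rangle+Ct\omega(t)$.
\end{proof}

We also use the H\"older case of the extension theorem of Azagra, Le Gruyer, and Mudarra \cite{ALM}.

\begin{lemma}[Convex interpolation]\label{l:ext}
Let $\gamma\in(0,1]$. Suppose that $(x_n,y_n,\Phi_n)\in\R^d\times\R^d\times\R$ satisfy
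\[
\Phi_k-\Phi_n-\langle y_n,x_k-x_n\rangle\ge c\|y_k-y_n\|^{1+1/\gamma}\quad\text{for all }k,n.
\]
Then there is a convex function $\Phi\colon\R^d\to\R$ with $\gamma$-H\"older gradient such that $\Phi(x_n)=\Phi_n$ and $\nabla\Phi(x_n)=y_n$ for all $n$.
\end{lemma}

\section{The algorithm and convergence analysis}\label{sec:cvg}

Write $\mathbf A\bx=\sum_iA_ix_i$ and $\phi(\bx)=\sum_i\phi_i(x_i)$. The augmented Lagrangian is
\[
\cL(\bx,y,z)=F(\bx,y)+\langle z,\mathbf A\bx+By-b\rangle+\tfrac\rho2\|\mathbf A\bx+By-b\|^2 .
\]
The following hypotheses from \cite{PDES} hold throughout this section.

\begin{assumption}[Standing assumptions]\label{a:standing}~
\begin{enumerate}
\item The gradients of $H$ and $P$ have Lipschitz constants $\ell_H>0$ and $\ell_P$, and $G_\beta:=G+\frac\beta2\|\cdot\|^2$ is convex for some $\beta\ge0$.
\item $\Ima(\mathbf A)\cup\{b\}\subseteq\Ima(B)$ and $\lambda:=\lambda_{\min}(B^\top B)>0$.
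\item $\sum_if_i+P-G$ is coercive and $H$ is bounded below.
\end{enumerate}
\end{assumption}

\begin{algorithm}[BPL-ADMM \cite{PDES}]\label{algo}
Fix differentiable $\alpha$-strongly convex kernels $\phi_i$ with $\alpha>0$, a convex kernel $\psi$ with $\ell_\psi$-Lipschitz gradient, and
\[
\mu>\frac{\ell_P+\beta}{\alpha},\qquad \nu\ge0,\qquad \rho>\frac{\ell_H+\sqrt{\ell_H^2+8(\ell_H+2\nu\ell_\psi)^2}}{2\lambda}.
\]
Start from $x_{i,0}\in\dom f_i$, $y_0\in\R^q$, and $z_0\in\Ima(B)$. At iteration $n$, pick $g_n\in\partial_LG(\bx_n)$, $\mu_n\ge\mu$, and $\nu_n\in[0,\nu]$. Compute, for $i=1,\dots,m$ in order,
\begin{align*}
x_{i,n+1}\in\argmin_{x_i}\Big\{&f_i(x_i)+\langle\nabla_iP(\bx_n)-g_{i,n}+A_i^\top z_n,x_i\rangle+\mu_nD_{\phi_i}(x_i,x_{i,n})\\
&+\tfrac\rho2\Big\|\sum_{j<i}A_jx_{j,n+1}+A_ix_i+\sum_{j>i}A_jx_{j,n}+By_n-b\Big\|^2\Big\},
\end{align*}
and then
\[
y_{n+1}\in\argmin_y\{\cL(\bx_{n+1},y,z_n)+\nu_nD_\psi(y,y_n)\},\qquad z_{n+1}=z_n+\rho(\mathbf A\bx_{n+1}+By_{n+1}-b).
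\]
\end{algorithm}

We use the same potential as \cite{PDES}, namely
\[
\cF(\bx,y,z,y')=\cL(\bx,y,z)+c_0\|y-y'\|^2,\qquad c_0=\frac{(\ell_H+2\nu\ell_\psi)\nu\ell_\psi}{\lambda\rho}.
\]
Without the constraint, everything involving $y$ and $z$ is omitted, and $\cF=F$. Set
\[
w_n=(\bx_n,y_n,z_n,y_{n-1}),\qquad d_n=\|w_{n+1}-w_n\|,\qquad \Delta\bx_n=\bx_{n+1}-\bx_n,
\]
and define $\Delta y_n$ and $\Delta z_n$ likewise. The next lemma keeps the Bregman terms that are normally discarded from the descent inequality.

\begin{lemma}\label{l:basic}
Suppose that $G$ is differentiable. Then $(w_n)$ is bounded and $\cF(w_n)$ decreases to a finite limit $\cF^*$. With $r_n=\cF(w_n)-\cF^*$, the following hold.
\begin{enumerate}
\item For $n\ge2$,
\begin{equation}\label{eq:descent}
d_n^2+\mu_n\|\Delta\bx_n\|^2+D_{G_\beta}(\bx_{n+1},\bx_n)+D_\phi(\bx_{n+1},\bx_n)\le C(r_{n-1}-r_{n+1}).
\end{equation}
\item With $\Phi_n=G+\mu_n\phi$, there are vectors $e_n$ such that $\|e_n\|\le Cd_n$ and
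\begin{equation}\label{eq:subgrad}
(\nabla\Phi_n(\bx_n)-\nabla\Phi_n(\bx_{n+1}),0,0,0)+e_n\in\partial_L\cF(w_{n+1}).
\end{equation}
\item If $w_n\to\bar w=(\bar\bx,\bar y,\bar z,\bar y)$ along a subsequence on which $\mu_n$ is bounded, then $\cF(\bar w)=\cF^*$ and $(\bar\bx,\bar y,\bar z)$ is stationary for $\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof of \cite[Theorem~3.1]{PDES} establishes the following facts without any Lipschitz condition on $\nabla G$ or $\nabla\phi$ and without an upper bound on $\mu_n$. The sequence $(w_n)$ is bounded, $\cF(w_n)$ decreases to a finite limit, $z_n\in\Ima(B)$, and, for some $\delta_y>0$,
\begin{gather}
B^\top z_{n+1}=-\nabla H(y_{n+1})-\nu_n(\nabla\psi(y_{n+1})-\nabla\psi(y_n)),\qquad \|\Delta z_n\|\le C(\|\Delta y_n\|+\|\Delta y_{n-1}\|),\label{eq:z}\\
\cF(w_{n+1})+\delta_y\|\Delta y_n\|^2\le\cF(\bx_{n+1},y_n,z_n,y_{n-1}).\label{eq:yz}
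\end{gather}

(i): Compare $x_{i,n+1}$ with $x_{i,n}$ in each subproblem and sum over $i$. Since $\frac\alpha2\|\Delta\bx_n\|^2\le D_\phi(\bx_{n+1},\bx_n)$, we obtain
\begin{align}
\cL(\bx_n,y_n,z_n)-\cL(\bx_{n+1},y_n,z_n)&\ge D_{G_\beta}(\bx_{n+1},\bx_n)+\mu_nD_\phi(\bx_{n+1},\bx_n)-\tfrac{\ell_P+\beta}2\|\Delta\bx_n\|^2\notag\\
&\ge D_{G_\beta}(\bx_{n+1},\bx_n)+\Big(1-\frac{\ell_P+\beta}{\mu\alpha}\Big)\mu_nD_\phi(\bx_{n+1},\bx_n).\label{eq:x}
\end{align}
Add \eqref{eq:yz} and \eqref{eq:x} at the indices $n-1$ and $n$, and use \eqref{eq:z}.

(ii): The function $G$ is $C^1$, because $G_\beta$ is convex and differentiable. By the optimality conditions of the subproblems, we may take $e_n$ with $x_i$-component
\[
\nabla_iP(\bx_{n+1})-\nabla_iP(\bx_n)+A_i^\top\Delta z_n+\rho A_i^\top\Big(\sum_{j>i}A_j(x_{j,n+1}-x_{j,n})+B\Delta y_n\Big).
\]
Its other components are $B^\top\Delta z_n-\nu_n(\nabla\psi(y_{n+1})-\nabla\psi(y_n))+2c_0\Delta y_n$, $\Delta z_n/\rho$, and $-2c_0\Delta y_n$.

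(iii): By (i), $d_n\to0$. Comparing $x_{i,n+1}$ with $\bar x_i$ in its subproblem gives $\limsup f_i(x_{i,n+1})\le f_i(\bar x_i)$ along the subsequence. By lower semicontinuity, $\cF(w_{n+1})\to\cF(\bar w)$. Now pass to the limit in \eqref{eq:subgrad}.
\end{proof}

If some $r_n$ vanishes, then $(w_n)$ is eventually constant by \eqref{eq:descent}. When estimating lengths, we may therefore assume that all $r_n$ are positive. Let
\[
I_j=\{n\ge1:\ 2^{-j-1}<r_n\le2^{-j}\},\qquad T_j=|I_j|.
\]

\begin{lemma}\label{l:count}
Suppose that $G$ is differentiable. If $\sum_{j\ge0}\sqrt{2^{-j}T_j}<+\infty$, then $\sum_nd_n<+\infty$, so $(w_n)$ converges to some $w^*$. If $(T_j)$ is bounded, the convergence is R-linear. If $T_j\le C2^{j(2\kappa-1)}$ with $\kappa\in(\frac12,1)$, then
\begin{equation}\label{eq:rates}
r_n=O\big(n^{-\frac1{2\kappa-1}}\big)\quad\text{and}\quad\|w_n-w^*\|=O\big(n^{-\frac{1-\kappa}{2\kappa-1}}\big).
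\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:descent}, $\sum_{n\in I_j}d_{n+1}^2\le C2^{-j}$. For $n\in I_j$ and $j\ge0$, the Cauchy--Schwarz inequality gives $\sum_{k>n}d_k\le C\sum_{i\ge j}\sqrt{2^{-i}T_i}$. We also have $n\le C+\sum_{0\le i\le j}T_i$. All assertions follow from these two bounds.
\end{proof}

\begin{theorem}[Integral test]\label{t:test}
Suppose that $\nabla G$ and $\nabla\phi$ have modulus $\omega$, that $(\mu_n)$ is bounded, and that $\cF$ is $\varphi$-KL.
\begin{enumerate}
\item If \eqref{eq:test} holds, then $(\bx_n,y_n,z_n)$ has finite length and converges to a stationary point of $\cL$.
\item For H\"older exponent $\gamma$ and KL exponent $\theta$, this is the case if $\theta<2\gamma/(1+\gamma)$. With $\kappa$ as in \eqref{eq:kappa}, the convergence is R-linear if $\kappa\le\frac12$, and \eqref{eq:rates} holds if $\frac12<\kappa<1$.
\end{enumerate}
\end{theorem}
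\begin{proof}
Lemma~\ref{l:unif} applies by Lemma~\ref{l:basic}(iii). For large $n$, it shows that $w_{n+1}$ is not stationary, so $r_{n-1}>r_{n+1}$ by \eqref{eq:descent} and \eqref{eq:subgrad}. Define $t\in(0,1]$ by $t\omega(t)=r_{n-1}-r_{n+1}$. By \eqref{eq:descent} and Lemma~\ref{l:coco}, the increments of $\nabla G_\beta$ and $\nabla\phi$ between $\bx_n$ and $\bx_{n+1}$ are at most $C\omega(t)$. Also, $d_n\le C\sqrt{t\omega(t)}\le C\omega(t)$. Hence \eqref{eq:subgrad} and Lemma~\ref{l:unif} give $1/\varphi'(r_{n+1})\le C\omega(t)$. By \eqref{eq:doubling},
\[
r_{n-1}-r_{n+1}\ge cV(r_{n+1})^2 .
\]
Therefore $T_j\le2+C2^{-j}/V(2^{-j-1})^2$ for large $j$. As $V$ is nondecreasing,
\[
\sqrt{2^{-j}T_j}\le C2^{-j/2}+C\int_{2^{-j-2}}^{2^{-j-1}}\frac{dr}{V(r)}.
\]
Both parts now follow from Lemma~\ref{l:count}, Lemma~\ref{l:basic}(iii), and \eqref{eq:kappa}.
\end{proof}

For a smooth objective there is a second mechanism. The main terms in \eqref{eq:subgrad} telescope, so the gradient of $\cF$ must change direction often, and it can do so only if the iterates move.

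\begin{theorem}[Smooth objectives]\label{t:smooth}
Suppose that $F$ is finite with a locally Lipschitz gradient, that $\nabla G$ and $\nabla\phi$ are $\gamma$-H\"older, and that $\mu_n\equiv\mu$. If $\cF$ has KL exponent $\theta<\theta_2(\gamma)$, then $(\bx_n,y_n,z_n)$ has finite length and converges to a stationary point of $\cL$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:test}, we may assume that $\kappa:=\theta(2-\gamma)<1$. Increasing $\theta$ if necessary, we may also assume that $\theta\ge\frac12$. Let $L\ge1$ be a Lipschitz constant of $\nabla\cF$ on a ball containing $(w_n)$. For large $j$, put $r=2^{-j}$. By Lemma~\ref{l:unif}, $\|\nabla\cF(w_n)\|\ge s:=cr^\theta$ for $n\in I_j$.

Suppose that $n\in I_j$ and $\sum_{k=n}^{n+N-1}d_k\le s/(2L)$. Then the gradients at $w_{n+1},\dots,w_{n+N}$ lie within $s/2$ of $\nabla\cF(w_n)$. Summing \eqref{eq:subgrad} gives
\[
\frac{Ns}2\le\Big\|\sum_{k=n}^{n+N-1}\nabla\cF(w_{k+1})\Big\|\le C\|\bx_{n+N}-\bx_n\|^\gamma+Cs\le Cs^\gamma.
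\]
This is impossible for $N=\lceil C's^{\gamma-1}\rceil$ with $C'$ large. For this $N$, the Cauchy--Schwarz inequality and \eqref{eq:descent} yield $r_{n-1}-r_{n+N}\ge cs^2/N$ for all $n\in I_j$. Thus $I_j$ contains at most $CrN/s^2$ disjoint blocks of $N+2$ consecutive indices, and
\[
T_j\le(N+2)(1+CrN/s^2)\le C\big(r^{-\theta(1-\gamma)}+r^{1-2\kappa}\big)\le Cr^{1-2\kappa}.
\]
The last step uses $\theta(3-\gamma)\ge1$. Lemmas~\ref{l:count} and~\ref{l:basic}(iii) complete the proof.
\end{proof}

Algorithm~\ref{algo} permits unbounded $\mu_n$, and this freedom removes the threshold. The acceptance test below adapts the line search of \cite{BN}. The use of the last rejected trial point follows \cite{KM}.

\begin{theorem}[Backtracking]\label{t:back}
Suppose that $G$ is differentiable, that $\nabla\phi$ is locally Lipschitz, that each $f_i$ is continuous on its domain, and that $\cF$ is a KL function. Let $\mu_n$ be the first of $\mu,2\mu,4\mu,\dots$ for which the $\bx$-update satisfies
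\begin{equation}\label{eq:rule}
\|\nabla G(\bx_{n+1})-\nabla G(\bx_n)\|\le\mu_n\|\Delta\bx_n\|\quad\text{or}\quad\|\Delta\bx_n\|\le(n+1)^{-2}.
\end{equation}
Then $\mu_n$ is well defined, $\sum_n\|\Delta\bx_n\|<+\infty$, and $(\bx_n,y_n,z_n)$ converges to a stationary point of $\cL$.
\end{theorem}
\begin{proof}
We have $\cL(\cdot,y_n,z_n)\ge\inf F-\|z_n\|^2/(2\rho)>-\infty$. By \eqref{eq:x}, the trial point $\tilde\bx$ for a parameter $\tilde\mu$ satisfies $\|\tilde\bx-\bx_n\|\le C_n/\sqrt{\tilde\mu}$. Hence the search terminates. By Lemma~\ref{l:basic}, the constants $C_n$ are bounded.

Cluster points of $(w_n)$ lie in $\dom\cF$ by lower semicontinuity, so $\cF=\cF^*$ at each of them. Let $\varphi$ be given by Lemma~\ref{l:unif}. For large $n$ satisfying the first condition in \eqref{eq:rule}, relations \eqref{eq:subgrad} and \eqref{eq:descent} give
\[
\|\Delta\bx_n\|\le C\varphi'(r_{n+1})(\mu_n\|\Delta\bx_n\|+d_n)\|\Delta\bx_n\|\le C\varphi'(r_{n+1})(r_{n-1}-r_{n+1}).
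\]
If $r_{n+1}\ge r_{n-1}/2$, the right side is at most $C\int_{r_{n+1}}^{r_{n-1}}\varphi'(r/2)\,dr$, and these integrals are summable. The indices with $r_{n+1}<r_{n-1}/2$ contribute at most two geometric series, because $\|\Delta\bx_n\|\le C\sqrt{r_{n-1}}$. The steps satisfying the second condition in \eqref{eq:rule} are also summable. Thus $(\bx_n)$ has finite length and tends to some $\bx^*$.

Since $\mathbf A\bx_n+By_n\to b$ and $B$ is injective, $y_n\to y^*$. By \eqref{eq:z} and $z_n\in\Ima(B)$, also $z_n\to z^*$, with $B^\top z^*=-\nabla H(y^*)$. If $\mu_n\not\to+\infty$, stationarity follows from Lemma~\ref{l:basic}(iii). Otherwise, the rejected trial points $\tilde\bx_n$ for $\mu_n/2$ tend to $\bx^*$ and satisfy
\[
\tfrac12\mu_n\|\tilde\bx_n-\bx_n\|<\|\nabla G(\tilde\bx_n)-\nabla G(\bx_n)\|\to0.
\]
Passing to the limit in their optimality conditions gives $0\in\partial_Lf_i(x_i^*)+\nabla_iP(\bx^*)-\nabla_iG(\bx^*)+A_i^\top z^*$ for each $i$.
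\end{proof}

\section{Sharpness results}\label{sec:sharp}

The examples in this section have one block and no linear constraint. Call $(F,\Phi)$ a \emph{DC pair} if both functions are $C^1$, both $\Phi$ and $F+\Phi$ are strongly convex, $F$ is nonnegative and coercive, and $\nabla F$ vanishes only where $F$ does. In particular, every stationary point is a global minimizer. A \emph{run} is a DCA sequence for the decomposition $F=(F+\Phi)-\Phi$. Equivalently, it satisfies
\begin{equation}\label{eq:run}
\nabla F(x_n)=\nabla\Phi(x_{n-1})-\nabla\Phi(x_n).
\end{equation}

\begin{remark}[Runs are instances of Algorithm~\ref{algo}]\label{r:embed}
Let $\sigma>0$ be a common constant of strong convexity, and let $P=0$. A run is generated by Algorithm~\ref{algo} in each of the following ways:
\begin{enumerate}
\item with $\phi=\frac12\|\cdot\|^2$, $\mu_n\equiv\sigma$, and the convex functions $G=\Phi-\frac\sigma2\|\cdot\|^2$ and $f_1=F+G$;
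\item with $\phi=\Phi$, $\mu_n\equiv1$, $G=0$, and $f_1=F$.
\end{enumerate}
Each example therefore concerns both the subtracted function and the kernel.

If a constraint is wanted, add the constraint $y=0$ with $H(y)=y^2/2$, $\nu=0$, and $y_0=z_0=0$. Then $\cF=F+Q(y,z)$, where $Q$ is a nondegenerate quadratic form. Since $\max\{F,|Q|\}\ge\cF/2$, the potential inherits the $\varphi$-KL property whenever $cr^{-1/2}\le\varphi'(r)\le C\varphi'(2r)$.
\end{remark}

From now on, $z$ denotes the last coordinate of $\R^3=\mathbb C\times\R$. Fix a smooth function $\chi\colon\R_+\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,+\infty)$. Given a height function $\zeta$, we use the coordinates
\begin{equation}\label{eq:chart}
\Theta(t,\xi)=\big((1+t^{-1}+\xi_2)e^{it},\ \zeta(t)+\xi_1\big),\qquad t\ge t_0,\quad|\xi_2|<t^{-2},
\end{equation}
around the spiral $\Gamma(t)=\Theta(t,0)$. For large $t_0$, the map $\Theta$ is injective, since consecutive turns have radial distance about $2\pi/t^2$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $t_0\to+\infty$, uniformly in $t\ge t_0$. In both constructions $\zeta'=o(1)$. Hence $D\Theta$ is within $o(1)$ of an orthogonal matrix, $\nabla t=\Gamma'(t)+o(1)$, and the Euclidean Hessians of the coordinate functions $t,\xi_1,\xi_2$ are $O(1+|\zeta''|)$.

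\subsection{General KL objectives}

\begin{theorem}[Necessity of the integral test]\label{t:rough}
Let $\omega$ be a modulus with $\omega(t)/t\to+\infty$ as $t\downarrow0$. Let $\varphi$ be a desingularizing function such that, for some $\varepsilon>0$ and all small $r$,
\begin{equation}\label{eq:reg}
\varphi'(r)\le C\varphi'(2r)\quad\text{and}\quad V(r)/\varphi'(r)\le Cr^{1+\varepsilon}.
\end{equation}
Then there is a DC pair $(F,\Phi)$ on $\R^3$ such that $F$ is $\varphi$-KL and $\nabla\Phi$ has modulus $\omega$. It has a run for which $r_n:=F(x_n)\to0$ and $r_n-r_{n+1}\asymp(V(r_n)+r_n)^2$. Moreover:
\begin{enumerate}
\item if \eqref{eq:test} fails, the cluster points of this run form a circle;
\item if \eqref{eq:test} holds, its limit $x^*$ satisfies $\|x_n-x^*\|\asymp\int_0^{r_n}dr/(V(r)+r)$.
\end{enumerate}
\end{theorem}

The run will follow the spiral with steps of size $v$. The gradient of $F$ at the iterates has a much larger transversal component, of size $s$, which gives the KL inequality. Its sign alternates, so it does not accumulate in \eqref{eq:run}. We reverse the sign without creating stationary points by twisting the transversal plane on a very small scale $\ell$.

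\begin{proof}
\emph{Step 1: Scales.} Define $S(u)$ by $S(u)\,\omega^{-1}(S(u))=u^2$. Then $S(V)=1/\varphi'$, and $S(r)=O(r^{\varepsilon'})$ for some $\varepsilon'>0$. Both $S$ and $\omega^{-1}\circ S$ are increasing and their product is $u^2$, so each grows by a factor of at most $4$ when $u$ doubles. By \eqref{eq:doubling} and \eqref{eq:reg}, each of the nondecreasing functions
\[
V+r,\qquad S(V+r),\qquad\omega^{-1}(S(V+r))
\]
therefore grows by a bounded factor when $r$ doubles. Mollify them in the variable $\log r$. This gives comparable smooth nondecreasing functions $v,s,\ell$, respectively, each satisfying $|ra'(r)|+|r^2a''(r)|\le Ca(r)$. After multiplying $v$ and $\ell$ by constants and decreasing $\varepsilon$, we have
\begin{equation}\label{eq:scales}
v\ge r,\qquad cv^2\le s\ell\le\varepsilon_0v^2,\qquad s\asymp\omega(\ell),\qquad s\ge c/\varphi',\qquad sv\le Cr^{1+\varepsilon}.
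\end{equation}
Here $\varepsilon_0$ is a small absolute constant to be fixed in Step~5. The last bound holds because $sv\le C\max\{VS(V),rS(r)\}$.

Let $r(t)$ solve $r'=-v(r)$ with $r(t_0)=e^{-t_0}$, on the maximal interval $[t_0,t_*)$ where it is positive. Then $r(t)\le e^{-t}$ and $t_*-t=\int_0^{r(t)}dr/v$. We have $t_*=+\infty$ exactly when \eqref{eq:test} fails. Indeed, either $V+r\le2V$ near $0$, or $V(r)\le r$ for arbitrarily small $r$. In the second case, the integral of $1/(V+r)$ over $[r/2,r]$ is at least $1/4$ for each such $r$, so both integrals diverge.

Regard $v,s,\ell$ as functions of $t$, and put
\[
d=\frac{r}{t^2v}\le t^{-2},\qquad\zeta(t)=\int_0^{r(t)}\frac{dr}{s}.
\]
The integral is finite because $1/s\le C\varphi'$. Since $\ell/\omega(\ell)\to0$ and $s/d\le Ct^2e^{-\varepsilon t}$, we obtain
\begin{equation}\label{eq:hier}
\frac\ell v,\ \frac vs,\ \frac sd=o(1),\qquad |a'|\le\frac{Ca}d,\quad|a''|\le\frac{Ca}{d^2}\quad\text{for }a\in\{r,v,s,\ell,d\},
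\end{equation}
where primes now denote $t$-derivatives. Furthermore, $\zeta'=-v/s=o(1)$ and $s(1+|\zeta''|)=o(1)$. Consequently, for a function with gradient $O(s)$, the Euclidean Hessian and the Hessian in the coordinates \eqref{eq:chart} differ by $o(1)$ as quadratic forms.

\emph{Step 2: The iterates.} Let $r(t_1)=r(t_0)/4$, $t_{n+1}=t_n+v(t_n)$, and $x_n=\Gamma(t_n)$. A subscript $n$ denotes evaluation at $t_n$. By \eqref{eq:hier}, all scales change by a factor $1+o(1)$ over one step. Hence $t_n<t_*$, $t_n\uparrow t_*$, and $r_n-r_{n+1}\asymp v_n^2$. The boxes
\[
Q_n=\{|t-t_n|\le v_n/3,\ |\xi|\le\ell_n\}
\]
are disjoint. They accumulate on a set $E$, which is a circle if $t_*=+\infty$ and a point otherwise. On $Q_n$, we use
\[
\tau=3(t-t_n)/v_n,\qquad\eta=\eta_1+i\eta_2=(\xi_1+i\xi_2)/\ell_n,\qquad\Xi_n=\chi(|\tau|)\chi(|\eta|),
\]
and we extend $\Xi_n$ by zero.

\emph{Step 3: The function $\Phi$.} Put $N=\sqrt{\ell^2+|\xi|^2}$ and $W=s\,\chi(r/r(t_0))\,\chi(|\xi|/d)$, and extend $WN$ by zero. For an absolute constant $K$ to be fixed in Step~5, define
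\[
\Phi=\tfrac12\|\cdot\|^2+KWN-\tfrac12\sum_{n\ge1}(-1)^ns_n\,\Xi_n\,\xi_1 .
\]
In coordinates, $\nabla W=O(s/d)$ and $\nabla^2W=O(s/d^2)$, while $N=O(d)$ on the support of $W$. Thus the Hessian of $WN$ equals $W\nabla^2N+o(1)$.

The function $N$ is the Euclidean norm of $(\ell(t),\xi)$. The Hessian of the norm is positive semidefinite. For $|\xi|\le2\ell$, its value on $(a,b)\in\R\times\R^2$ is at least $|b|^2/(23\ell)-a^2/\ell$. Since $s\ell'^2/\ell$ and $s\ell''$ are $o(1)$, it follows that
\begin{equation}\label{eq:convexifier}
\nabla^2(WN)\ge-o(1)\ \text{ off }E,\qquad\nabla^2(WN)\ge\frac{s_n}{24\ell_n}|d\xi|^2-o(1)\ \text{ on }Q_n.
\end{equation}

At a point of its support with parameter $t$, the function $u=\Phi-\frac12\|\cdot\|^2$ has gradient $O(s)$ and Hessian $O(s/\ell)$. In particular, $\Phi$ is $C^1$ across $E$. Take two points at distance $\delta$. If one of them lies in the support of $u$ and $\delta\le\ell$ there, then $\nabla u$ changes between them by at most $Cs\delta/\ell\le C\omega(\delta)$, by the concavity of $\omega$. Otherwise, at each of the two points $\nabla u$ either vanishes or has norm at most $C\omega(\ell)\le C\omega(\delta)$. So $\nabla\Phi$ has modulus $\omega$.

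Since $(s\ell)'=o(v)$, we have $\nabla\Phi(x_n)=x_n-\frac12(-1)^ns_n\nabla\xi_1(x_n)+o(v_n)$. Also,
\[
x_n-x_{n-1}=v_n\nabla t(x_n)+o(v_n),\qquad s_n\|\nabla\xi_1(x_n)-\nabla\xi_1(x_{n-1})\|=o(v_n).
\]
Therefore, for $n\ge2$, with the gradients on the right evaluated at $x_n$,
\begin{equation}\label{eq:target}
\nabla\Phi(x_{n-1})-\nabla\Phi(x_n)=\Big(-v_n+\frac{3s_n\ell_n}{v_n}\epsilon_{0,n}\Big)\nabla t+s_n\big((-1)^n+\epsilon_{1,n}\big)\nabla\xi_1+s_n\epsilon_{2,n}\nabla\xi_2,
\end{equation}
for some numbers $\epsilon_{0,n},\epsilon_{1,n},\epsilon_{2,n}=o(1)$.

\emph{Step 4: The objective.} Extend $s(r)$ continuously by a constant for large $r$, and let $h$ be the inverse of $r\mapsto\int_0^rdr/s$. Then $h$ is convex and $C^1$, with $h'=s\circ h$ and $h'(0)=0$. Let $\mathbb D$ be the disc of radius $3$ centered at the origin of the plane $z=0$. Set $F=h\circ\Lambda$, where $\Lambda=\dist(\cdot,\mathbb D)$ outside $\bigcup_{n\ge2}Q_n$ and
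\[
\Lambda=\zeta(t)+\ell_n\Big[\operatorname{Re}\big(\eta\,e^{i\pi\sigma_n\Xi_n}\big)+\Xi_n\,(\epsilon_{0,n}\tau+\epsilon_{1,n}\eta_1+\epsilon_{2,n}\eta_2)\Big]\quad\text{on }Q_n.
\]
Here $\sigma_n\in\{0,1\}$ is the parity of $n$.

On $Q_n$, we have $|\Lambda-\zeta_n|=O(v_n^2/s_n)=o(r_n/s_n)$, while $\zeta_n\ge r_n/s_n$. Hence $\Lambda>0$, $F=(1+o(1))r_n$, and $h'(\Lambda)=(1+o(1))s_n$ there. Near the boundary of $Q_n$, both definitions give $\Lambda=z$. The gradient of $\Lambda$ is bounded, so $F$ is $C^1$, and $F$ is coercive.

We have $F(x_n)=r_n$. Using $s\zeta'=-v$, direct differentiation shows that $\nabla F(x_n)$ equals the right side of \eqref{eq:target}. Thus \eqref{eq:run} holds.

For fixed $\tau$, the map $\eta\mapsto\eta e^{i\pi\sigma_n\Xi_n}$ rotates each circle centered at $0$. It has Jacobian determinant $1$ and uniformly bounded derivative, so the gradient of its real part is bounded away from zero. It follows that $\|\nabla\Lambda\|\ge c$ off $\mathbb D$, and hence $\|\nabla F\|\ge cs(F)$. By \eqref{eq:scales}, $F$ is $\varphi$-KL, and its only stationary points are its zeros.

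\emph{Step 5: Convexity.} On $Q_n$, the convexity of $h$ gives $\nabla^2F\ge h'(\Lambda)\nabla^2(\Lambda-z)$. Both $s_n(\Lambda-z)$ and $s_n\Xi_n\xi_1$ equal $s_n\ell_n$ times a function of $(\tau,\eta)$ whose first two derivatives are bounded by an absolute constant. Their total contribution to the Hessian of $\Phi$, or of $F+\Phi$, is therefore at least
\[
-C_0\Big(\varepsilon_0\,dt^2+\frac{s_n}{\ell_n}|d\xi|^2\Big)-o(1),
\]
with $C_0$ absolute. Choose $K=24C_0$ and $\varepsilon_0=1/(4C_0)$, and then take $t_0$ large. By \eqref{eq:convexifier}, the Hessians of $\Phi$ and $F+\Phi$ are at least $\frac12I$ on the boxes.

Away from the boxes and $E$, the function $F$ is locally convex and $\nabla^2\Phi\ge\frac12I$. Thus $\Phi$ and $F+\Phi$ are $\frac12$-strongly convex on every segment that avoids $E$. Such segments are dense, so both functions are strongly convex on $\R^3$. Finally, (i) and (ii) follow from $t_n\uparrow t_*$, $t_{n+1}-t_n\to0$, and the formula for $t_*-t$.
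\end{proof}

\begin{corollary}[Exact thresholds]\label{c:sharp}
Consider Algorithm~\ref{algo} under Assumption~\ref{a:standing}, with bounded $(\mu_n)$.
\begin{enumerate}
\item The iterates converge for all problems with KL exponent $\theta$ and $\gamma$-H\"older $\nabla G$ and $\nabla\phi$ if and only if $\theta<2\gamma/(1+\gamma)$.
\item If $\gamma<1$ and $\frac12\le\theta<2\gamma/(1+\gamma)$, both rates \eqref{eq:rates} in Theorem~\ref{t:test} are attained.
\item The iterates converge for all problems in which $\cF$ is a KL function and $\nabla G,\nabla\phi$ have modulus $\omega$ if and only if $\omega(t)=O(t)$ as $t\downarrow0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For powers, \eqref{eq:reg} means $\kappa+\theta>1$. This holds when $\kappa\ge1$, and also under the hypotheses of (ii). Hence (i) and (ii) follow from Theorems~\ref{t:test} and~\ref{t:rough} and Remark~\ref{r:embed}.

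Sufficiency in (iii) follows from the proof of Theorem~\ref{t:test}, with $\varphi$ supplied by Lemma~\ref{l:unif}. Conversely, suppose that $\omega(t)/t$ is unbounded. Then $q(s):=\sqrt{s/\omega^{-1}(s)}$ increases to $+\infty$ as $s\downarrow0$. The probability measures $d(r^\epsilon)$ on $[0,1]$ concentrate at $0$ as $\epsilon\downarrow0$. We can therefore choose $\epsilon_j\in(0,1)$ with $\int_0^1q(3r^{2/3})\,d(r^{\epsilon_j})\ge2^j$. Put
\[
\varphi(r)=r^{1/3}+\sum_{j\ge1}2^{-j}r^{\epsilon_j}.
\]
Then $\varphi'(r)\le2\varphi'(2r)$, $1/\varphi'\le3r^{2/3}$, and $V\le C/\varphi'$, so \eqref{eq:reg} holds. Moreover, $1/V=\varphi'\,q(1/\varphi')\ge\varphi'\,q(3r^{2/3})$ is not integrable at $0$. Apply Theorem~\ref{t:rough}.
\end{proof}

\begin{remark}
The growth condition in our definition of a modulus does not restrict (iii). Any continuous nondecreasing concave $\omega$ with $\omega(0)=0$ and $\omega(t)/t\to+\infty$ dominates, near $0$, the non-Lipschitz modulus $\sqrt{t\omega(t)}$.

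By \cite[Theorem~3.1]{LPT}, the proximal DCA converges on a level-bounded problem whenever the potential built there from $G^*$ is a KL function. Theorem~\ref{t:rough} thus shows that this potential can fail to be KL when the objective has KL exponent $\frac12$ and $\nabla G$ is $\frac13$-H\"older.
\end{remark}

\subsection{Smooth objectives}

A Lipschitz gradient cannot change sign within one short step. In the next construction it rotates gradually instead, along the trigonometric moment curve of Carath\'eodory, which underlies neighborly polytopes \cite{Gale}. In $\mathbb C^2$ with its real inner product, set
\[
U(\vartheta)=(e^{i\vartheta},e^{2i\vartheta}),\qquad U^*(\vartheta)=(4e^{i\vartheta},-e^{2i\vartheta}).
\]
The classical identity that we need is
\begin{equation}\label{eq:cara}
\langle U^*(\vartheta),U(\tilde\vartheta)\rangle=3-2\big(1-\cos(\tilde\vartheta-\vartheta)\big)^2 .
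\end{equation}
It allows a point and its gradient to travel around closed curves together, with a Bregman distance of only fourth order.

\begin{theorem}[Sharpness for smooth objectives]\label{t:smoothsharp}
Let $\gamma\in(0,1)$ and $\theta\in(\theta_2(\gamma),1)$. In some dimension, there is a DC pair $(F,\Phi)$ such that $F$ is $C^2$, $\|\nabla F\|\ge cF^\theta$ everywhere, $\nabla\Phi$ is $\gamma$-H\"older, and the cluster points of some run form a circle.
\end{theorem}
\begin{proof}
\emph{Step 1: Scales and iterates.} Note that $\theta>\frac12$. Choose an integer $k$ so large that $\delta=\theta/(k+1)$ satisfies $2\delta\le2\theta-1$ and
\begin{equation}\label{eq:exponents}
3b-1+5\delta\le(1+1/\gamma)(b+\theta-1-\delta)\qquad\text{for all }b\in[\theta,1].
\end{equation}
This is possible because both sides are affine in $b$. For $\delta=0$, the strict inequalities at $b=\theta$ and $b=1$ are exactly $\theta>1/(2-\gamma)$ and $\theta>2\gamma/(1+\gamma)$.

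Let $J$ be the largest integer with $J\delta<1$. Put $p=1/(1-\theta)>2$, $r(t)=e^{-t}$, and $\zeta=r^{1/p}$. For $1\le j\le J$, let
\[
\ell_j=r^{j\delta},\qquad a_j=r^{(2\max\{j,k\}+1)\delta-1},
\]
and let $\vartheta_j$ be a primitive of $1/\ell_j$. Then
\begin{equation}\label{eq:aj}
a_j\le a_k=r^{2\theta-1-\delta}\le r^\delta,\qquad \frac{ra_j}{\ell_j}=r^{\theta+|j-k|\delta},\qquad\frac{ra_j}{\ell_j^2}\le r^\delta,\qquad\ell_k\le r^\delta\zeta.
\end{equation}
In $\R^3\times(\mathbb C^2)^J$, define
\[
X(t)=\big(\Gamma,(\ell_jU(\vartheta_j))_j\big),\qquad Y(t)=\big(\Gamma,(a_jU^*(\vartheta_j))_j\big),\qquad\Psi(t)=\tfrac12\|\Gamma\|^2-3\sum_j\int_t^\infty a_j\ell_j'.
\]
For large $n$, let $t_n=\log n$ and $x_n=X(t_n)$. The cluster points of $(x_n)$ form a circle $E$.

\emph{Step 2: The function $\Phi$.} Let $D(\tilde t,t)=\Psi(\tilde t)-\Psi(t)-\langle Y(t),X(\tilde t)-X(t)\rangle$, and let $\Delta$ denote increments from $t$ to $\tilde t$. By \eqref{eq:cara},
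\[
D(\tilde t,t)=\tfrac12\|\Delta\Gamma\|^2+\sum_j\Big[3\int_t^{\tilde t}\big(a_j-a_j(t)\big)\ell_j'+2a_j(t)\ell_j(\tilde t)(1-\cos\Delta\vartheta_j)^2\Big].
\]
The integrals are nonnegative for either order of $t$ and $\tilde t$, since $a_j$ and $\ell_j$ both decrease. We claim that, for distinct large $t,\tilde t\in\{t_n\}$,
\begin{equation}\label{eq:jets}
D(\tilde t,t)\ge c\big(\|\Delta X\|^2+\|\Delta Y\|^{1+1/\gamma}\big).
\end{equation}
Let $\tau=|\tilde t-t|$, and evaluate all scales at $\underline t=\min\{t,\tilde t\}$. Then $\tau\ge r/2$.

If $\tau\ge r^\delta$, then $\|\Delta\Gamma\|\ge c\min\{\tau,\underline t^{-2}\}\ge cr^\delta$. All $\mathbb C^2$-components of $X$ and $Y$ are $O(r^\delta)$. Hence $\|\Delta X\|+\|\Delta Y\|\le C\|\Delta\Gamma\|$, and \eqref{eq:jets} follows because $1+1/\gamma\ge2$.

If $\tau<r^\delta$, choose $j$ with $r^\delta\ell_j/2\le\tau\le\ell_j$, and put $b=\max\{j\delta,\theta\}$. Then $r^\delta/2\le|\Delta\vartheta_j|\le2$, so
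\[
D(\tilde t,t)\ge c(\tau^2+r^{4\delta}a_j\ell_j)\ge c(\tau^2+r^{3b-1+5\delta}).
\]
On the other hand, $\|\Delta X\|\le C\tau$, and \eqref{eq:aj} gives
\[
\|\Delta Y\|\le C\tau+C\min\{a_k,\tau r^{\theta-1}\}\le C\tau+Cr^{b+\theta-1-\delta}.
\]
Now \eqref{eq:jets} follows from \eqref{eq:exponents}.

For small $\sigma>0$, inequality \eqref{eq:jets} shows that Lemma~\ref{l:ext} applies to the data $\big(x_n,\,Y(t_n)-\sigma x_n,\,\Psi(t_n)-\frac\sigma2\|x_n\|^2\big)$. Adding $\frac\sigma2\|\cdot\|^2$ to the interpolant gives a $\sigma$-strongly convex function $\Phi$ with $\gamma$-H\"older gradient and $\nabla\Phi(x_n)=Y(t_n)$ for all large $n$. We keep $\Phi$ and $\sigma$ fixed while increasing $t_0$ below.

\emph{Step 3: Two profiles.} Let $\Lambda_0$ be a smooth compactly supported function on $\mathbb C^2$ that equals $-2\operatorname{Im}(v_1^2\bar v_2)$ for $(v_1,v_2)$ near the curve $U$. Differentiation gives
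\[
\nabla\Lambda_0(U(\vartheta))=(-4ie^{i\vartheta},2ie^{2i\vartheta})=-(U^*)'(\vartheta).
\]
Let $\chi_0$ be a smooth cutoff that equals $1$ near this curve and is compactly supported in $\{\nabla\Lambda_0\ne0\}$. For $(u,\eta)\in\mathbb C^2\times\R$ and a large constant $K$, put
\[
\Lambda_1(u,\eta)=\chi(|\eta|/K)\Lambda_0(u)-p\,\eta\,\chi(K|\eta|)\chi_0(u).
\]
Then $\nabla\Lambda_1(U(\vartheta),0)=(-(U^*)'(\vartheta),-p)$.

For each $e\in[0,1]$, the function $p\eta+e\Lambda_1$ has no critical point. This is clear for $e=0$. For $e>0$, if $u\in\operatorname{supp}\chi_0$ and $|\eta|\le1/K$, its $u$-gradient is $e(\nabla\Lambda_0(u)+O(1/K))\ne0$. Elsewhere its $\eta$-derivative is $p+O(1/K)$. Since $\Lambda_1$ has compact support,
\begin{equation}\label{eq:nocrit}
\|\nabla(p\eta+e\Lambda_1)\|\ge c\qquad\text{uniformly for }e\in[0,1].
\end{equation}

\emph{Step 4: The objective.} Let $u=(u_1,\dots,u_J)$ be the coordinates on $(\mathbb C^2)^J$, and let $x'$ collect all Cartesian coordinates except $z$. The function
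\[
F_0=|z|^p+\max\{0,\|x'\|-3\}^p
\]
is convex, coercive, and $C^2$, and it satisfies $\|\nabla F_0\|\ge cF_0^\theta$. Define, with extension by zero,
\begin{gather*}
\Xi=\chi\big(t^2\|(\xi_2,u)\|\big)\,\chi(2|\xi_1|/\zeta)\,\chi(r/r(t_0)),\\
R=\Xi\,\Big[ra_k\Lambda_1(u_k/\ell_k,\xi_1/\ell_k)+\sum_{j\ne k}ra_j\Lambda_0(u_j/\ell_j)\Big].
\end{gather*}
The $j$th term of $R$ has derivatives of order $i\le2$ bounded by $Cra_j/\min\{\ell_j,\zeta\}^i$. By \eqref{eq:aj} and $r\le\zeta^2$, we get $R=o(r)$ and $\nabla^2R=O(r^\delta)$. The terms with $j\ne k$ have gradient $o(r^\theta)$, and so does the contribution from differentiating $\Xi$.

On the support of $\Xi$, we have $F_0=z^p\asymp r$. Where the $k$th term vanishes locally, the $\xi_1$-derivative of $F_0+R$ is $pz^{p-1}+o(r^\theta)\ge cr^\theta$. On the support of the $k$th term, $z=(1+o(1))\zeta$. There the gradient of $F_0+R$ in $(u_k,\xi_1)$ equals $r^\theta(\nabla(p\eta+e\Lambda_1)+o(1))$, with $e=\Xi$. By \eqref{eq:nocrit}, $\|\nabla(F_0+R)\|\ge cr^\theta$ throughout the support of $\Xi$.

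Consider the indices $n$ with $r(t_n)\le r(t_0)/4$. Near $x_n$ we have $\Xi=1$, and $\nabla F_0(x_n)=-r\nabla t+pr^\theta\nabla\xi_1$. The last term is cancelled by the $\eta$-derivative of $\Lambda_1$. The $u_j$-gradient of $R$ at $x_n$ is $-(ra_j/\ell_j)(U^*)'(\vartheta_j)$, and its $t$-derivative is $O(ra_k)$. Hence
\[
\nabla(F_0+R)(x_n)=-r(t_n)Y'(t_n)+o(r(t_n)).
\]
Since $r(t_n)=1/n$ and $\|Y'\|+\|Y''\|\le Cr^{\delta-1}$, Taylor's formula gives
\[
e_n:=Y(t_{n-1})-Y(t_n)-\nabla(F_0+R)(x_n)=o(1/n).
\]
Summing over these indices, define
\[
F(x)=F_0(x)+R(x)+\sum_n\langle e_n,x-x_n\rangle\,\chi(4n\|x-x_n\|).
\]
Then \eqref{eq:run} holds for all large $n$.

The new terms have disjoint supports. Their values are $o(r^2)$, their gradients are $o(r)$, and their Hessians are $o(1)$. So $F\ge0$ and $\|\nabla F\|\ge cF^\theta$ everywhere. The function $F-F_0$ is smooth off $E$, and it tends to zero at $E$ together with its first two derivatives. Hence $F$ is $C^2$. For large $t_0$, we have $\|\nabla^2(F-F_0)\|\le\sigma/2$, so $F+\Phi$ is strongly convex.
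\end{proof}

Gradient descent with a sufficiently small step converges on this objective \cite{AMA}. The divergence of DCA is therefore caused by the decomposition alone.

\subsection{Nondifferentiable subtracted functions}

The last result shows that differentiability cannot be dropped from Theorem~\ref{t:back}, whatever rule replaces \eqref{eq:rule}.

\begin{theorem}\label{t:kink}
For $x=(u,z)\in\mathbb C\times\R$, let $F(x)=z^2/40$ on the cylinder $\{|u|\le2,\ |z|\le2\}$, and let $F=+\infty$ elsewhere. There is a finite weakly convex function $G$ with the following property. Run Algorithm~\ref{algo} from $(1,1)$ with $f_1=F+G$, $P=0$, $\phi=\frac12\|\cdot\|^2$, subgradients $g_n$ of minimal norm, and arbitrary admissible parameters $\mu_n\ge1$. Then the iterates do not converge to a stationary point of $F$.
\end{theorem}
\begin{proof}
Put $e(z)=e^{-i\log|z|}$ and
\[
G(x)=\big|\chi(\|x\|/6)\,z^2(u-e(z))\big|,
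\]
with value $0$ at $z=0$. This is the norm of a map with Lipschitz derivative, so it is weakly convex. It is nonnegative and vanishes on the helix $\{(e(z),z):0<z\le1\}$. Hence $g_n=0$ whenever $x_n$ lies on the helix.

Suppose that $x_n=(e(z_n),z_n)$ lies on the helix, and write $x_{n+1}=(u,z)$. Comparison with $x_n$ in the subproblem gives
\begin{equation}\label{eq:helix}
z^2|u-e(z)|+\frac{\mu_n}2\|x_{n+1}-x_n\|^2\le\frac{z_n^2-z^2}{40}.
\end{equation}
Hence $z_n/2\le z\le z_n$. With $\tau=\log(z_n/z)\in[0,\log2]$, the right side of \eqref{eq:helix} is at most $z^2\tau/5$.

The point $u$ minimizes $z^2|u-e(z)|+\frac{\mu_n}2|u-e(z_n)|^2$, so it lies on the segment from $e(z)$ to $e(z_n)$. If $u\ne e(z)$, then $\tau>0$ and $\mu_n|u-e(z_n)|=z^2$. The left side of \eqref{eq:helix} is then at least $\frac12z^2|e(z)-e(z_n)|\ge z^2\tau/4$, a contradiction.

By induction, all iterates lie on the helix, and $\log z_n$ decreases by at most $\log2$ per step. If $z_n\to0$, then $e(z_n)$ does not converge. Otherwise, $(x_n)$ converges to an interior point of the cylinder with $z>0$, where $\nabla F\ne0$.
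\end{proof}

\section{Conclusion}\label{sec:concl}

The KL property of the objective and the smoothness of the linearized term can be traded against each other. For BPL-ADMM and DCA, the integral test \eqref{eq:test} describes this trade exactly, subject to \eqref{eq:reg}. A Lipschitz gradient is the weakest modulus assumption that works for all KL functions with bounded proximal parameters. With backtracking, differentiability is enough and cannot be omitted.

For $C^2$ objectives we have located the threshold \eqref{eq:theta2}, but we have not decided the case $\theta=\theta_2(\gamma)$. The dimension in Theorem~\ref{t:smoothsharp} also grows as $\theta$ approaches this value, so the threshold for smooth objectives in a fixed dimension may be larger.

\end{document}
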